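# Semi-Random Hierarchical Clustering Down to the Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta's cost function for hierarchical clustering is believed to admit no constant-factor approximation in the worst case. Cohen-Addad, Kanade and Mallmann-Trenn considered graphs drawn from a hierarchical stochastic block model (HSBM) and then thinned by an adversary. They came within a constant factor of the expected cost of the ground-truth tree, provided that the smallest edge probability $p_{\min}$ is $\Omega(\log n/n^{2/3})$. We determine how much randomness is needed, up to a factor $\sqrt{\log n}\log\log n$. If $np_{\min}=\omega(\sqrt{\log n}\log\log n)$, a factor $1+\varepsilon$ is achievable in polynomial time, for every hierarchy and every adversary. If $np_{\min}$ may be an arbitrarily small constant, no constant factor is achievable under the Small-Set Expansion Hypothesis. Up to a small additive error, our algorithm also competes with the optimal tree of the graph it is given, and it tolerates inserted edges.

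## 1 Introduction

A hierarchical clustering describes a dataset at all granularities at once, by a tree whose leaves are the data elements. Dasgupta [1] turned the choice of this tree into an optimization problem: each edge of a similarity graph pays the size of the smallest cluster containing both of its ends. The problem has an $O(\sqrt{\log n})$-approximation [2, 4]. Under the Small-Set Expansion Hypothesis (SSEH) [25] it has no constant-factor approximation [2, 3].

Cohen-Addad, Kanade and Mallmann-Trenn [5] asked whether the problem becomes easier when the input really comes from a hierarchy. We answer this question for the most robust of their models, at all densities outside a narrow window.

**The Semi-Random Model.** An HSBM is given by a hidden tree $T^*$. Each pair of elements becomes an edge independently, with a probability that is higher when the pair is closer in $T^*$. An adversary then inspects the random graph $G_0$, deletes any edges it likes, and hands over the result $G$. The benchmark is the expected cost of $T^*$, which is the optimum $\mathrm{OPT}(\bar G)$ of the expected graph $\bar G$. The adversary can erase all trace of $T^*$, so an algorithm cannot proceed by recovering it.

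The algorithm of [5] has cost $O(\mathrm{OPT}(\bar G))$ when $p_{\min}=\Omega(\log n/n^{2/3})$, that is, when degrees exceed $n^{1/3}$. Cohen-Addad, d'Orsi and Mousavifar [7] made it run in almost linear time, with the same guarantee and density. The factor $1+\varepsilon$ is obtained in [5] only without an adversary, for a constant number of well-separated bottom clusters and degrees above $\sqrt n$.

**Algorithmic Results.** We give one algorithm for all HSBMs, with no assumption on the number, sizes or separation of the clusters (Theorem 2.2). When $np_{\min}=\omega(\sqrt{\log n}\log\log n)$, its tree has cost at most
$$\min\{(1+\varepsilon)\,\mathrm{cost}_{T^*}(G),\ 6\,\mathrm{OPT}(G)\}+\varepsilon\,\mathrm{OPT}(\bar G).$$
The first bound gives an approximation scheme for the benchmark of [5]. The second applies when the deletions have made some other tree much better than $T^*$. An additive term is needed there, since every graph arises by deletions from the model with all probabilities equal to 1. The adversary may also insert edges, and the worst-case factor $O(\sqrt{\log n})$ is then paid only on those.

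**Hardness Results.** For every $C$ there is a $c>0$ such that, under SSEH, cost $C\cdot\mathrm{OPT}(\bar G)$ cannot be achieved when $p_{\min}=c/n$ (Theorem 3.1). At that density the adversary can carve a worst-case instance out of the random graph. So the problem passes from having no constant-factor approximation to having an approximation scheme at $p_{\min}=n^{-1+o(1)}$.

**Techniques.** One property of $T^*$ survives all deletions: the edges it cuts near the root cannot concentrate inside the parts of any partition. We call such a cut *light*. Lightness is a family of linear inequalities, so we can impose it on a fractional solution, testing it on random partitions built from that same solution. Conditioning makes the labels of a typical *pair* almost independent. Lightness transfers this to the *edges* between the parts of a suitable decomposition, which can therefore be rounded part by part.

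**Related Work.** The closest work is that of Makarychev, Makarychev and Vijayaraghavan [6], on which the semi-random results of [5, 7] rest. They obtain a constant factor for a flat semi-random balanced cut at degree $\sqrt{\log n}(\log\log n)^2$. Which density is necessary for that flat problem is asked in [7]. Lightness is a relative of their geometric expansion, and the separate treatment of long and short edges comes from [6, 10]. Other semi-random models appear in [8, 9], the latter with a $1+\varepsilon$ guarantee for correlation clustering. For hierarchical clustering without an adversary, see [11] on well-clustered graphs and [12] on recovery in HSBMs.

We use several known tools: correlation rounding [13, 14], correlated sampling [15] and the round-or-cut method [16]. Writing regularity properties of a hidden solution into a relaxation is familiar from robust estimation, e.g., [17]. Constant-size sketches of trees were used for maximization objectives in [18]. The lower bound starts from [20], and uses expander replacement [21] and random intermediate destinations [22].

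**Preliminaries.** Graphs are unweighted unless stated otherwise, and $|V|=n$ is sufficiently large. A *pair* is a set of two distinct vertices. Let $\alpha=O(\sqrt{\log n})$, $\alpha\ge1$, be the ratio of the algorithm of [19] for minimizing $|E(A,B)|/(|A||B|)$ over the cuts of a graph with at most $n$ vertices. We repeat that algorithm so that its failure probability is exponentially small.

**Objective Function.** For a rooted binary tree $T$ with leaf set $V$ and a pair $e$, let $s_T(e)$ be the number of leaves below the lowest common ancestor (LCA) of $e$. Then $\mathrm{cost}_T(G)=\sum_{e\in E(G)}w(e)s_T(e)$, with $w\equiv1$ for unweighted graphs, and $\mathrm{OPT}(G)=\min_T\mathrm{cost}_T(G)$. Making a non-binary tree binary never increases its cost. On the complete graph every binary tree costs $(n^3-n)/3$ [1].

## 2 An Approximation Scheme for the Semi-Random HSBM

**Definition 2.1** (HSBM [4, 5])**.** *An HSBM consists of a rooted binary tree $T^*$ with leaf set $V$ and a weight in $[0,1]$ on each internal node, non-decreasing away from the root. Let $P(e)$ be the weight of the LCA of the pair $e$, and $p_{\min}=\min_eP(e)$. The random graph $G_0$ contains each pair $e$ independently with probability $P(e)$. The expected graph $\bar G$ is the complete graph with weights $P$.*

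We have $\mathrm{OPT}(\bar G)=\mathrm{cost}_{T^*}(\bar G)$ [4]. For a graph $G$ on $V$, let $G^+$ consist of the edges of $G$ that are not in $G_0$.

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and a randomized polynomial-time algorithm with the following property. For every HSBM, with probability $1-o(1)$ over $G_0$, and for every graph $G$ on $V$, the algorithm, given only $G$, returns with probability $1-o(1)$ a tree $T$ such that*
$$\mathrm{cost}_T(G)\le\min\{(1+\varepsilon)\,\mathrm{cost}_{T^*}(G),\,6\,\mathrm{OPT}(G)\}+\varepsilon\,\mathrm{OPT}(\bar G)+C_\varepsilon\sqrt{\log n}\,\big(n^2\log\log n+\mathrm{cost}_{T^*}(G^+)\big).$$

**Corollary 2.3.** *Suppose that the adversary only deletes edges and that $np_{\min}=\omega(\sqrt{\log n}\log\log n)$. For every fixed $\varepsilon>0$, a tree of cost at most $(1+\varepsilon)\mathrm{OPT}(\bar G)$ can be found in polynomial time with high probability. If moreover $\mathrm{OPT}(G)\ge\tau\,\mathrm{OPT}(\bar G)$ for a fixed $\tau>0$, so can a tree of cost at most $(6+\varepsilon)\mathrm{OPT}(G)$.*

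*Proof.* Since $\mathrm{OPT}(\bar G)\ge p_{\min}(n^3-n)/3$, the last term in Theorem 2.2 is $o(\mathrm{OPT}(\bar G))$. Also $\mathrm{cost}_{T^*}(G)\le\mathrm{cost}_{T^*}(G_0)$. The latter has mean $\mathrm{OPT}(\bar G)$ and variance at most $n\,\mathrm{OPT}(\bar G)$, so it is $(1+o(1))\mathrm{OPT}(\bar G)$ with high probability. Apply the theorem with $\varepsilon/3$, respectively $\tau\varepsilon/2$. □

The proof of Theorem 2.2 rests on three lemmas, which are proved in Appendices A and B.

**Light Labellings.** For a labelling $x:U\to[q]$, let $D_x(e)$ be 1 if the two ends of the pair $e$ have different labels, and 0 otherwise. For a partition $\mathcal Q$ of $U$, let $K_{\mathcal Q}(e)$ be 1 if $e$ lies inside a part, and 0 otherwise.

**Definition 2.4.** *The labelling $x$ is $(p,b)$-light in the graph $(U,E)$ if every partition $\mathcal Q$ of $U$ satisfies*
$$\sum_{e\in E}D_x(e)K_{\mathcal Q}(e)\le p\sum_{e\in\binom U2}D_x(e)K_{\mathcal Q}(e)+b .$$

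Nothing is required of the edges inside the classes of $x$. The first lemma is the main algorithmic step.

**Lemma 2.5.** *For all $q$ and $\varepsilon'\in(0,1)$ there are $\kappa\in(0,1/2)$ and randomized polynomial-time algorithms, with failure probability at most $2^{-n}$, for the following tasks. The input contains a number $p>0$ and a graph $(U,E)$ on $m$ vertices, $1/\kappa\le m\le n$. The graph has an unknown $(p,\kappa pm^2/\alpha)$-light labelling $x:U\to[q]$.*

*(a) Let $c:[q]^2\to[0,1]$ be symmetric with zero diagonal, and put $\mathrm{val}(y)=\sum_{uv\in E}c(y_u,y_v)$. Given $c$, $\mathrm{val}(x)$ and the class sizes $m_a$ of $x$, find a labelling $y$ with*
$$\sum_a\big||y^{-1}(a)|-m_a\big|\le\varepsilon'm\qquad\text{and}\qquad\mathrm{val}(y)\le\mathrm{val}(x)+\varepsilon'pm^2 .$$

*(b) Suppose that every class of $x$ has at most $10^{-4}m$ vertices. Given the minimum size $\beta$ of a cut with at least $m/3$ vertices on each side, find a cut with at least $0.3m$ vertices on each side and at most $1.2\beta+\varepsilon'pm^2$ edges.*

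On inputs that violate the promise, we stop the algorithms at their time bound. Taking $\mathcal Q=\{U\}$ in Definition 2.4 shows that in (a)
$$\mathrm{val}(x)\le pm^2.\tag{1}$$

**Skeletons.** Let $U\subseteq V$ and $m=|U|$. Write $s=s_{T^*}$. For a pair $e\subseteq U$, let $s_U(e)$ count the vertices of $U$ below the LCA of $e$ in $T^*$. Thus $s_U(e)\le\min\{s(e),m\}$.

A *$\theta$-skeleton* is a rooted tree whose nodes are at most $2/\theta$ labels, together with integers $0\le m_a\le3\theta m$ that sum to $m$. We require that the total $M_a$ of these integers over the subtree of any label $a$ exceeds $\theta m$. The costs of the skeleton are $c(a,a)=0$ and $c(a,a')=M_{\mathrm{LCA}(a,a')}/m$ for $a\ne a'$.

**Lemma 2.6.** *Let $1/m\le\theta<1$. There are a $\theta$-skeleton and a labelling $x=x_{U,\theta}$ of $U$ with class sizes $m_a$, depending only on $T^*,U,\theta$, such that whenever $x_u\ne x_v$,*
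$$s_U(uv)>\theta m\qquad\text{and}\qquad m\,c(x_u,x_v)\le s_U(uv)+\theta m .$$

We fix the constants
$$L=\lceil50/\varepsilon\rceil,\qquad\Theta=\{2^{-j}:L<j\le2L\},\qquad\theta_0=4^{-L},\qquad\varepsilon'=\varepsilon\theta_0^4/324 ,$$
and let $\kappa$ be the least of the constants of Lemma 2.5 for $q\le2/\theta_0$.

Call a laminar family $\mathcal F$ of subsets of $V$ *shrinking* if its sets have at least $\sqrt n$ vertices, and $|U'|\le0.7|U|$ whenever $U'\subsetneq U$ are in $\mathcal F$. For such a family, every pair $e$ and every $R>0$ satisfy
$$\sum_{U\in\mathcal F:\ e\subseteq U,\ |U|\le R}|U|\le\tfrac{10}{3}R.\tag{2}$$
The next lemma is the only place where the proof of Theorem 2.2 uses the randomness of $G_0$.

**Lemma 2.7.** *With probability $1-o(1)$ over $G_0$, for every graph $G$ there are powers of two $p_U\in[1/n,n]$, one for each $U\subseteq V$ with $|U|\ge\sqrt n$, such that:*

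*(i) for every $\theta\in\Theta$, the labelling $x_{U,\theta}$ is $(p_U,\kappa p_U|U|^2/\alpha)$-light in $G[U]$;*

*(ii) every shrinking family $\mathcal F$ satisfies*
$$\sum_{U\in\mathcal F}p_U|U|^3\le108\,\theta_0^{-3}\,\mathrm{OPT}(\bar G)+O_\varepsilon(\alpha)\big(n^2\log(2\alpha)+\mathrm{cost}_{T^*}(G^+)\big).$$

**The Algorithm.** We run the two procedures below on $V$ and return the cheaper tree. Both return an arbitrary tree on $U$ if $m=|U|<\sqrt n$, or if they find no candidate to keep.

SKELETON$(U)$. For each $\theta\in\Theta$, build a tree as follows, and return the cheapest of these $L$ trees.

1. Run Lemma 2.5(a) on $G[U]$ with every $\theta$-skeleton, every power of two $p\in[1/n,n]$, and every multiple of $1/m$ in $[0,m^2]$ as the guess for $\mathrm{val}(x)$.
2. Among the outputs $y$ that meet the size condition for their own skeleton, keep one with least $\mathrm{val}(y)$.
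3. Attach SKELETON$(y^{-1}(a))$ as a new child of each label $a$. Remove empty branches and make the tree binary.

SPLIT$(U)$. Run Lemma 2.5(b) on $G[U]$ with $q=2/\theta_0$ and all guesses for $p$ and $\beta$. Keep the smallest cut found that has at least $0.3m$ vertices on each side, and recurse on both sides.

*Proof of Theorem 2.2.* The classes kept by SKELETON have size at most $(3\theta+\varepsilon')m\le4\theta m\le2^{1-L}m$. The sets at depth $i$ of the recursion have total size at most $L^in$, and the depth is at most $1+\log_2n/(L-1)$. So the running time is polynomial, as it is for SPLIT.

Assume the event of Lemma 2.7 and that no call to Lemma 2.5 fails, and fix the outputs of all calls. In either procedure, the subtrees on sets smaller than $\sqrt n$ cost at most $n^2$ in total.

*One call of SKELETON.* Let $\Phi(U)=\sum_{e\in E(G[U])}s_U(e)$, so that $\Phi(V)=\mathrm{cost}_{T^*}(G)$. Let $E_{U,\theta}$ be the set of edges of $G[U]$ with $s_U(e)>\theta m$.

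The guesses include the correct ones for $x=x_{U,\theta}$, so the kept labelling has $\mathrm{val}(y)\le\mathrm{val}(x)+\varepsilon'p_Um^2$. An edge whose ends receive labels $a\ne a'$ pays at most $M_{\mathrm{LCA}(a,a')}+\varepsilon'm\le(1+\varepsilon'/\theta)\,m\,c(a,a')$. By (1) and Lemma 2.6, the edges between classes pay in total
$$\mathrm{top}(U)\le m\,\mathrm{val}(x)+\frac{3\varepsilon'}{\theta_0}p_Um^3\le\sum_{e\in E_{U,\theta}}\big(s_U(e)+\theta m\big)+\frac{3\varepsilon'}{\theta_0}p_Um^3 .$$
Inside a class $U'$ we have $s_{U'}(e)\le\min\{s_U(e),4\theta m\}$. Use the second bound on $E_{U,\theta}$ and the first on the other edges. This gives
$$\mathrm{top}(U)+\sum_{U'}\Phi(U')\le\Phi(U)+5\theta m\,|E_{U,\theta}|+\frac{3\varepsilon'}{\theta_0}p_Um^3.\tag{3}$$

*Summing over calls.* SKELETON keeps the best $\theta$ at every call. Its cost is therefore at most the expected cost when each call picks $\theta\in\Theta$ uniformly at random. The sets of size at least $\sqrt n$ visited by this random process form a shrinking family $\mathcal F$, over which (3) telescopes.

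Fix $U$ and an edge $e\subseteq U$. The values $\theta m<s_U(e)$ with $\theta\in\Theta$ sum to at most $2s_U(e)$, and there are none unless $m<4^Ls(e)$. Hence the expected contribution of $e$ to the middle term of (3) is at most
$$\tfrac{10}{L}\min\{s(e),m\}\cdot\mathbf 1[m<4^Ls(e)] .$$
Along the chain of sets containing $e$, sizes drop by a factor of at least $2^{L-1}$. At most three of them lie strictly between $s(e)$ and $4^Ls(e)$, and the sizes that are at most $s(e)$ sum to at most $2s(e)$. So $e$ contributes at most $50s(e)/L\le\varepsilon s(e)$ overall, and SKELETON has cost at most
$$(1+\varepsilon)\,\mathrm{cost}_{T^*}(G)+\frac{3\varepsilon'}{\theta_0}\,\mathbb E\sum_{U\in\mathcal F}p_U|U|^3+n^2 .$$
Lemma 2.7(ii) and the choice of $\varepsilon'$ give the first bound of the theorem.

*Analysis of SPLIT.* Lemma 2.5(b) applies with $x_{U,\theta_0}$, since $3\theta_0\le10^{-4}$. Let $T^\circ$ be an optimal tree for $G$. Descend from its root, always into the child containing more vertices of $U$, until at most $2m/3$ of them remain. More than $m/3$ remain, and every edge of $G[U]$ leaving this set has $s_{T^\circ}(e)>2m/3$. Hence the cut made at $U$ costs at most
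$$1.2\,m\,\big|\{e\in E(G[U]):m<\tfrac32s_{T^\circ}(e)\}\big|+\varepsilon'p_Um^3 .$$
The sets that are split form a shrinking family. By (2), the first terms sum to at most $1.2\cdot\frac{10}3\cdot\frac32\,\mathrm{OPT}(G)=6\,\mathrm{OPT}(G)$. Lemma 2.7(ii) bounds the second terms. □

## 3 Hardness Below the Threshold

**Theorem 3.1.** *Assume SSEH and $\mathrm{NP}\ne\mathrm{RP}$. For every $C$ there is a $c>0$ such that no randomized polynomial-time algorithm has the following guarantee: for every HSBM with $p_{\min}\ge c/n$ and every adversary that only deletes edges, it returns with probability at least $2/3$ a tree $T$ with $\mathrm{cost}_T(G)\le C\cdot\mathrm{OPT}(\bar G)$.*

We use a bounded-degree form of a theorem of Raghavendra, Steurer and Tulsiani [20]. Both lemmas of this section are proved in Appendix C.

**Lemma 3.2.** *Assume SSEH. There are absolute constants $\Delta$ and $c_1>0$ such that, for every large $q$, it is NP-hard to distinguish the following cases for a multigraph $H$ with $N$ vertices and maximum degree $\Delta$.*

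- *Yes: the vertices can be partitioned into $q$ parts, each with at most $2N/q$ vertices and at most $3N/q^2$ outgoing edges.*
- *No: every set of between $N/3$ and $2N/3$ vertices has at least $c_1N/\sqrt q$ outgoing edges.*

Let $A$ be a large absolute constant, and choose an integer $r$ such that $n=qr^5\in[AN,2AN]$. Form $G_H$ by replacing every edge of $H$ with a path of length 10, and adding isolated vertices until there are $n$ vertices.

Let $\mathcal M$ be the HSBM with $q$ *groups*, each made of $r^2$ *cells* of $r^3$ vertices. The edge probability is $r^{-5/4}$ inside a cell, $q/n$ between cells of one group, and $1/(qn)$ between groups. Summing over the three kinds of pairs,
$$\mathrm{OPT}(\bar G)\le nr^{19/4}+\frac{n^2}{2q}+\frac{n^2}{2q}\le\frac{2n^2}q .$$

**Lemma 3.3.** *In the Yes case, a graph $G_0$ drawn from $\mathcal M$ contains a copy of $G_H$ with probability $1-o(1)$.*

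*Proof of Theorem 3.1.* Suppose that an algorithm has the guarantee with $c=1/q$. We run it on a uniformly random relabelling of $G_H$.

In the Yes case, consider a uniformly random relabelling of $\mathcal M$, and the adversary that deletes everything except a copy of $G_H$ chosen before the relabelling. By Lemma 3.3, the resulting input is within total variation distance $o(1)$ of ours. So the algorithm returns a tree of cost at most $2Cn^2/q$ with probability at least $2/3-o(1)$.

In the No case, every binary tree has a cluster containing between $N/3$ and $2N/3$ vertices of $H$. At least $c_1N/\sqrt q$ edge-disjoint paths of $G_H$ leave this cluster, and each has an edge that pays at least $N/3$. Every tree thus costs at least $c_1n^2/(12A^2\sqrt q)$.

For $q$ a large multiple of $C^2$, this distinguishes the two cases with one-sided error. □

**Conclusion.** The threshold of the semi-random model lies between $1/n$ and $\sqrt{\log n}\log\log n/n$. We have not determined what happens inside this window. The exponent of our running time is doubly exponential in $1/\varepsilon$, so the result concerns approximability and does not give a practical method. We also do not know the best constant that can replace 6.

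## A Rounding Light Labellings (Proof of Lemma 2.5)

We treat both parts together, with the label set $\Lambda=[q]\times\{0,1\}$. The hidden solution $z^*:U\to\Lambda$ has first coordinate $x$. Its second coordinate is 0 in part (a). In part (b) it is the side in a cut attaining $\beta$.

Let $\eta=10^{-5}\varepsilon'^3/q$, and choose an integer $\ell$ with $\big(1+\eta/(2|\Lambda|^2)\big)^\ell\ge4|\Lambda|^2/\eta$. Put
$$\zeta=\frac{2^{-\ell}}{2\ell}\le\eta,\qquad\delta=\frac{\eta^2}{\alpha},\qquad\kappa=\eta^22^{-\ell-2},\qquad b=2^{-\ell-1}\delta pm^2 .$$
Then $x$ is $(p,b/2)$-light and $m\ge1/\eta$.

### A.1 The Relaxation

Let $t=\lceil\zeta^{-2}\ln|\Lambda|\rceil$. The variables are distributions $\mu_S$ on $\Lambda^S$, for all $S\subseteq U$ with $|S|\le t+2$, that agree on common marginals. The hidden solution gives one such family, consisting of point masses.

We describe a polynomial-time oracle. Given a candidate family, it either accepts, or returns a linear inequality that the candidate violates and the hidden family satisfies. Until it accepts, it is a separation oracle for the polytope consisting of the hidden family alone. The ellipsoid method finds a point in a nonempty rational polytope of polynomial facet complexity, full-dimensional or not, with polynomially many separation calls [23, Section 6.4]. Since the oracle cannot reject the hidden family, it accepts some candidate after polynomially many calls.

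The oracle first checks that the $\mu_S$ are consistent distributions. It then finds, by exhaustive search, an event $z_S=\sigma$ of positive probability, with $|S|\le t$, after conditioning on which
$$\sum_{uv\in\binom U2}\gamma(uv)\le\zeta m^2,\qquad\text{where }\gamma(uv)=\|\mu_{uv}-\mu_u\otimes\mu_v\|_1\le2.\tag{4}$$
Such an event exists by the argument of [13, 14]. For independent uniform vertices $u,u_1,\dots,u_{t+1}$, the chain rule gives $\sum_{i=0}^t\mathbb E\,I(z_u;z_{u_{i+1}}\mid z_{u_1},\dots,z_{u_i})\le\ln|\Lambda|$. One term is at most $\zeta^2$. Pinsker's inequality $\gamma\le\sqrt{2I}$ and averaging then give (4).

From now on $\mu_u$ and $\mu_{uv}$ denote the conditioned marginals. They define an expectation $\tilde{\mathbb E}f$ for any sum $f$ of functions of at most two labels. Call the inequality $\tilde{\mathbb E}f\ge0$ *valid* if $f(z^*)\ge0$. If a valid inequality fails, then $\mathbf 1[z_S=\sigma]f$ has negative expectation under the candidate and is nonnegative at $z^*$. This is a separating inequality.

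The oracle can therefore *test* polynomially many valid inequalities, even with coefficients computed from the candidate. It accepts if all the tests below pass.

Let $\rho(uv)$ be the probability under $\mu_{uv}$ that the first coordinates differ, and let $\rho(uu)=0$. The first tests are these.

- In (a): $\tilde{\mathbb E}\,\mathrm{val}\le\mathrm{val}(x)$, and each class $a$ has expected size $m_a$.
- In (b): the expected cut is at most $\beta$, each side has expected size at least $m/3$, and $\sum_{u,v\in U}(1-\rho(uv))\le10^{-4}m^2$.
- In both: $\tilde{\mathbb E}f^2\ge0$ for all affine functions $f$ of the indicators $\mathbf 1[z_u=a]$. This is a single test of positive semidefiniteness.

The last test has two consequences. First, $\sqrt\rho$ is a Euclidean distance, because $\rho(uv)=\frac12\sum_i\tilde{\mathbb E}(X_{u,i}-X_{v,i})^2$, where $X_{u,i}$ indicates that the first coordinate of $z_u$ is $i$. Second, the covariance matrix of the indicators is positive semidefinite. Padding its Gram vectors with private coordinates gives unit vectors $w_{u,a}$ with
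$$\langle w_{u,a},w_{v,a'}\rangle=\mu_{uv}(a,a')-\mu_u(a)\mu_v(a')\qquad(u\ne v).$$

### A.2 Testing Lightness

A *kernel* is a function $K=\mathbb E\,K_{\mathcal Q}$ on pairs, where $\mathcal Q$ is a random partition. Mixtures of kernels are kernels. So are products, by taking the common refinement of independent partitions. Averaging Definition 2.4 shows that for each fixed kernel the inequality
$$\sum_{e\in E}\rho(e)K(e)\le p\sum_{e\in\binom U2}\rho(e)K(e)+b\tag{5}$$
is valid, even with $b/2$ in place of $b$.

This slack takes care of irrational coefficients. We round $K$ so finely that the two sides change by at most $b/4$ in total for every $\rho\in[0,1]^{\binom U2}$, and test with $3b/4$. The rounded inequality is valid and implies (5).

For each $\xi\ge0$, the function $\exp(-\xi\sqrt\rho)$ is a kernel. Indeed, a finite Euclidean metric is a combination of cut metrics with weights $\nu_j\ge0$, and we may apply the $j$th cut independently with probability $1-\exp(-\xi\nu_j)$.

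**Claim A.1.** *With five further tests, the oracle either rejects or finds a partition $\mathcal Q$ of $U$ such that*
$$\sum_{\text{pairs inside parts}}\rho\le2\eta m^2,\qquad\sum_{\text{edges inside parts}}\rho\le3\eta pm^2,\qquad\sum_{\text{edges between parts}}\gamma\le22\eta pm^2 .$$

*Proof.* Call an edge *short* if $\rho(e)\le\delta$, and *long* otherwise.

*Short edges.* Test (5) with $K=\exp(-\sqrt{\rho/\delta})$. On short edges $K\ge1/\mathrm e$, and on all pairs $\rho K\le4\delta/\mathrm e^2$. Hence
$$\sum_{e\text{ short}}\rho(e)\le\tfrac2{\mathrm e}\,\delta pm^2+\mathrm e\,b\le2\delta pm^2.\tag{6}$$

Start from $\mathcal Q=\{U\}$. Run the sparsest cut algorithm on the short edges inside each part. Whenever it returns a cut $(B,B')$ with at most $\eta p|B||B'|$ short edges, split the part and continue. Each pair is separated at most once, so at most $\eta pm^2/2$ short edges end up between parts.

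In a final part, every cut $(B,B')$ has at least $(\eta p/\alpha)|B||B'|$ short edges. Summing this over the classes of $x$ and over the parts shows that
$$\sum_{\text{short edges inside parts}}\rho\ \ge\ \frac{\eta p}{\alpha}\sum_{\text{pairs inside parts}}\rho$$
is valid, and we test it. With (6) and $\delta=\eta^2/\alpha$, it gives the first bound of the claim. Testing (5) with $K_{\mathcal Q}$ then gives the second.

*Long edges.* The function $J=\int_0^{1/\sqrt\delta}2\delta\xi\exp(-\xi\sqrt\rho)\,d\xi$ is a mixture of kernels, and
$$\rho J=2\delta\int_0^{\sqrt{\rho/\delta}}\xi\,\mathrm e^{-\xi}\,d\xi .$$
Thus $\rho J\le2\delta$ on all pairs, and $\rho J\ge2\delta(1-2/\mathrm e)\ge\delta/2$ on long edges. For any kernel $K$, inequality (5) for $JK$ therefore yields
$$\sum_{e\text{ long}}K(e)\le4p\sum_{e\in\binom U2}K(e)+2^{-\ell}pm^2.\tag{7}$$
Testing (5) with $J$ itself, that is with $K\equiv1$, shows that there are at most $3pm^2$ long edges.

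The last kernel detects correlation. Every vertex $u$ independently picks one of the $2|\Lambda|$ vectors $\pm w_{u,a}$ uniformly. We draw $\ell$ independent random hyperplanes through the origin, and group the vertices by the sign patterns of their vectors. Two unit vectors with inner product $\chi$ have the same pattern with probability $(\frac12+\frac1\pi\arcsin\chi)^\ell$ [24]. So the resulting kernel $K$ can be computed, and it has two properties.

- If $\gamma(uv)\ge\eta$, some choice of vectors has $\chi\ge\eta/|\Lambda|^2$. Hence $K(uv)\ge(2|\Lambda|)^{-2}2^{-\ell}\big(1+\eta/(2|\Lambda|^2)\big)^\ell\ge2^{-\ell}/\eta$.
- If $\gamma(uv)\le1/\ell$, all choices have $\chi\le1/\ell$. Hence $K(uv)\le2^{-\ell}(1+1/\ell)^\ell\le3\cdot2^{-\ell}$.

By (4), at most $2^{-\ell}m^2/2$ pairs have $\gamma>1/\ell$. So $K$ sums to at most $2\cdot2^{-\ell}m^2$ over all pairs. We test (5) with $JK$, and (7) shows that at most $9\eta pm^2$ long edges have $\gamma\ge\eta$.

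Finally, we sum $\gamma$ over the edges between parts. Short edges contribute at most $\eta pm^2$, long edges with $\gamma<\eta$ at most $3\eta pm^2$, and the other long edges at most $18\eta pm^2$. □

### A.3 Rounding an Accepted Candidate

We round the parts of $\mathcal Q$ independently. The expected cost of an edge $e$ between parts then exceeds its cost under $\tilde{\mathbb E}$ by at most $\gamma(e)$.

*Part (a).* Let $\pi_u$ be the marginal of $\mu_u$ on the first coordinate. The sampler of Kleinberg and Tardos [15] jointly draws labels $y_u\sim\pi_u$ with $\Pr[y_u\ne y_v]\le\|\pi_u-\pi_v\|_1$, which is at most $2\rho(uv)$. We use it inside each part. By Claim A.1,
$$\mathbb E\,\mathrm{val}(y)\le\mathrm{val}(x)+28\eta pm^2\le\mathrm{val}(x)+\tfrac{\varepsilon'}2pm^2 .$$
By (1) and Markov's inequality, $\mathrm{val}(y)\le\mathrm{val}(x)+\varepsilon'pm^2$ with probability at least $\varepsilon'/4$.

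The size $Y_a=|y^{-1}(a)|$ has mean $m_a$. For distinct $u,v$ in one part,
$$\sum_a\mathrm{Cov}\big(\mathbf 1[y_u=a],\mathbf 1[y_v=a]\big)\le1-\sum_a\pi_u(a)\pi_v(a)\le\rho(uv)+\gamma(uv).$$
Hence $\sum_a\mathrm{Var}\,Y_a\le m+2(2\eta+\zeta)m^2\le7\eta m^2$. By the Cauchy–Schwarz and Markov inequalities, the size condition fails with probability at most $7q\eta/\varepsilon'^2\le\varepsilon'/8$. Both conditions thus hold with probability at least $\varepsilon'/8$.

*Part (b).* In each part, draw a uniform threshold in $[0,1]$. Put $u$ on side 1 if its marginal probability of side 1 exceeds the threshold. An edge inside a part is cut with probability at most its cost under $\tilde{\mathbb E}$. So the expected cut is at most $\beta+22\eta pm^2$, and with probability at least $1/6$ the cut is at most $1.2\beta+\varepsilon'pm^2$.

Writing $1=(1-\rho)+\rho$ shows that at most $(10^{-4}+4\eta)m^2$ elements $(u,v)\in U^2$ have $u$ and $v$ in a common part. The variance of the size of a side is at most a quarter of this. By Chebyshev's inequality, that size deviates from its mean by more than $m/30$ with probability less than $1/20$. Both conditions thus hold with probability at least $1/10$.

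In both parts success can be checked, so $O(n)$ repetitions of the rounding suffice. □

## B Properties of the Ground-Truth Tree

*Proof of Lemma 2.6.* Restrict $T^*$ to $U$. For a node $N$ with $|N|$ leaves, put $h(N)=\lceil|N|/(\theta m)\rceil-1$. Call $N$ *big* if $h(N)\ge1$, that is, if $|N|>\theta m$. If $N$ has children $N'$ and $N''$, then $h(N)\ge h(N')+h(N'')$.

Mark the root, and every big node whose value of $h$ is smaller than that of its parent. The labels are the marked nodes, ordered by ancestry. Let $x_u$ be the lowest marked ancestor of $u$. Then $M_N=|N|>\theta m$ for every label $N$.

A big node $N$ has at most $2h(N)-2$ marked proper descendants. This follows by induction: two big children are both marked and their values of $h$ sum to at most $h(N)$, while a single big child is marked only if $h$ drops. So there are fewer than $2/\theta$ labels.

An unmarked big node has no big sibling. Hence the big nodes whose lowest marked ancestor (possibly the node itself) is $N$ form a path $N=N_0,\dots,N_j$. The value of $h$ is constant on this path, so $|N_0|-|N_j|<\theta m$. The class of $N$ consists of the leaves of $N_0$ outside $N_j$, together with the leaves of those children of $N_j$ that are not big. It has at most $3\theta m$ elements.

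If $x_u\ne x_v$, then the LCA of $u$ and $v$ is big. It lies on the path of the label $N=\mathrm{LCA}(x_u,x_v)$. Hence $m\,c(x_u,x_v)=|N|\le s_U(uv)+\theta m$. □

*Proof of Lemma 2.7.* Let $k=\lceil\alpha/\kappa\rceil$. For a set $U$ of size $m\ge\sqrt n$, define:

- $\lambda_U$, the largest value of $P(e)$ over pairs $e\subseteq U$ with $s_U(e)>\theta_0m$;
- $a_U$, the number of such pairs that are edges of $G^+$;
- $t_U=2m\ln(\mathrm ekn/m)$.

Let $p_U$ be the least power of two that is at least $2\lambda_U+\alpha(t_U+a_U)/(\kappa m^2)$. For large $n$ it lies in $[1/n,n]$.

(i) Fix $U$ and $\theta\in\Theta$. For a partition $\mathcal Q$, let $Z(\mathcal Q)$ be the set of pairs that lie inside a part and are separated by $x_{U,\theta}$. By Lemma 2.6, each of them has $P(e)\le\lambda_U$. The number $X$ of edges of $G_0$ in $Z(\mathcal Q)$ satisfies $\mathbb E\,\mathrm e^X\le\exp((\mathrm e-1)\mathbb EX)$. Therefore
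$$\Pr\big[X>2\lambda_U|Z(\mathcal Q)|+t_U\big]\le\mathrm e^{-t_U}.$$
There are at most $(\mathrm ekn/m)^m$ ways to choose a set of size $m$ and a partition of it into at most $k$ parts. So, except with probability $L\sum_{m\ge\sqrt n}\mathrm e^{-m}=o(1)$, none of these events occurs for any $U$, any $\theta$ and any partition with at most $k$ parts.

Now let $\mathcal Q$ be arbitrary. Colour its parts independently with $k$ colours, and merge parts of equal colour. Some outcome $\mathcal Q'$ has $Z(\mathcal Q')\supseteq Z(\mathcal Q)$ and $|Z(\mathcal Q')|\le|Z(\mathcal Q)|+m^2/(2k)$. So the number of edges of $G$ in $Z(\mathcal Q)$ is at most
$$2\lambda_U|Z(\mathcal Q)|+\lambda_Um^2/k+t_U+a_U\le p_U|Z(\mathcal Q)|+\kappa p_Um^2/\alpha .$$

(ii) We have $p_Um^3\le4\lambda_Um^3+(2\alpha/\kappa)(mt_U+ma_U)$, and we sum the three terms separately.

The LCA of a pair attaining $\lambda_U$ has $m'>\theta_0m$ leaves in $U$. All pairs among them have probability at least $\lambda_U$. Each of these leaves forms a pair with $s_U>m'/2$ with at least $m'/2$ of the others, which gives at least $m'^2/4$ such pairs. Hence
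$$\lambda_Um^3\le4\theta_0^{-2}\,m\sum_{e\subseteq U:\ m<2s(e)/\theta_0}P(e).$$
By (2), $\sum_{U\in\mathcal F}\lambda_U|U|^3\le27\theta_0^{-3}\sum_eP(e)s(e)=27\theta_0^{-3}\,\mathrm{OPT}(\bar G)$.

In the same way, (2) gives $\sum_{U\in\mathcal F}|U|a_U\le4\theta_0^{-1}\mathrm{cost}_{T^*}(G^+)$.

Finally, the sets at depth $i$ of $\mathcal F$ are disjoint and have size at most $0.7^in$, and $t_U$ increases with $|U|$. So
$$\sum_{U\in\mathcal F}|U|t_U\le2n^2\sum_{i\ge0}0.7^i\ln(\mathrm ek/0.7^i)=O_\varepsilon(n^2\log(2\alpha)).\qquad\square$$

## C Proofs for Section 3

*Proof of Lemma 3.2.* We use Theorem 3.5 of [20] with $\varepsilon=\gamma=1/q$. Together with the Gaussian estimate in Remark 3.4 there, it says that under SSEH the following cases are NP-hard to distinguish for a weighted graph.

- The vertices split into $q$ sets of equal volume, each of conductance at most $2/q$.
- Every set with between $1/8$ and $7/8$ of the volume cuts an $\Omega(1/\sqrt q)$ fraction of the weight.

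Scale and round the weights to obtain a multigraph of polynomial size, changing all these fractions by $o(1)$. Replace each vertex by a cloud with one vertex for each of its half-edges. On each cloud put a bounded-degree graph of edge expansion at least 1, and discard loops. This is $H$, and $N$ is the total volume. The Yes case follows by keeping clouds together.

In the No case, take a set of between $N/3$ and $2N/3$ vertices, and move each cloud to its majority side. If $j$ vertices move, then the cut contained at least $j$ cloud edges, so the move does not enlarge the cut. Either $j\ge N/6$, or the new set has between $1/6$ and $5/6$ of the volume. In both cases the original cut has $\Omega(N/\sqrt q)$ edges. □

*Proof of Lemma 3.3.* The constants in $O(\cdot)$ are absolute, while those in $\Omega(\cdot)$ may depend on $q$ and $A$. For two cells, possibly equal, let $p=q/n$ if they are in the same group, and $p=1/(qn)$ otherwise. Then $pr^6$ equals $r$ or $r/q^2$ respectively. Every pair with one end in each cell has probability at least $p$.

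*Assigning vertices to cells.* Let $H'$ be $H$ with each edge subdivided once. We assign its vertices to cells independently.

- A vertex of the $i$th part, or the midpoint of an edge inside that part, goes to a uniform cell of the $i$th group.
- The midpoint of an edge between parts goes to a uniform cell among all $qr^2$.

Each part has $O(r^5/A)$ vertices and $O(r^5/(qA))$ outgoing edges. In expectation, a cell therefore receives $O(r^3/A)$ vertices. Two given cells are joined by $O(r/A)$ edges of $H'$ if they are in the same group, and by $O(r/(q^2A))$ edges otherwise. In both cases this is $O(pr^6/A)$.

The edges of $H'$ split into $\Delta$ matchings, and within a matching they are placed independently. By Chernoff bounds, each of these estimates holds up to a constant factor with probability $1-\mathrm e^{-\Omega(r)}$. Fix an assignment for which they all hold.

Divide every cell into three zones of at least $r^3/4$ vertices: *hosts*, *ports* and *relays*. Map the vertices of $H'$ to distinct hosts in their cells. We realize each edge $uv$ of $H'$ as a path
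$$u-\text{relay}-\text{port}-\text{port}-\text{relay}-v$$
whose first three vertices are in the cell of $u$ and whose last three are in the cell of $v$. Each cell needs only $O(r^3/A)$ ports and relays.

*Ports.* Process the pairs of cells in turn, including each cell paired with itself. Choose disjoint sets $X$ and $X'$ of $\lfloor r^3/10\rfloor$ unused ports, one set in each of the two cells. No pair between $X$ and $X'$ has been examined so far.

Go through $X$, matching each vertex to a free neighbour in $X'$ if it has one, until the demand is met. At least $r^3/20$ vertices of $X'$ are always free, and $pr^3=o(1)$, so each step succeeds with conditional probability at least $pr^3/40$. With probability $1-\mathrm e^{-\Omega(r)}$, this meets any demand up to $pr^6/1000$. For large $A$ that is enough.

*Relays.* It remains to join each host to its at most $\Delta$ ports. In each cell, split these requests into $\Delta$ matchings, and give each matching its own equal share of the relays. Serve the requests one at a time.

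A request has at least $r^3/(8\Delta)$ unused relays in its share, and the pairs joining them to its host and its port have not been examined. Each such relay is adjacent to both with probability $r^{-5/2}$, independently. So the request fails with probability $\mathrm e^{-\Omega(\sqrt r)}$.

A union bound over the polynomially many steps completes the embedding of $G_H$. □
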